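# Limits of Bounded-Attack Attenuation and Order-Optimal Resilient Control for Multi-Agent Systems Sensing Only Local Tracking Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack can keep the local neighborhood tracking errors of intact agents at zero while the agents disagree. This work determines, up to constants that depend only on the agent model, how much neighbor disagreement an attacker can force on any deterministic protocol that senses only these errors. The agents are identical, discrete-time, linear and stabilizable, with spectral radius one, and their weighted directed graph has a spanning tree. All sensors and actuators may be under bounded attack. Secure messages of unlimited size cross each link in either direction in one step. The optimal gain is of the order of a term depending on the diameter $D$ plus the largest moment of a *stealth radius*, which is defined for each link by locally harmonic functions. An explicit compensator attains this order without prior knowledge of the graph or the attack magnitude. For $N$ marginally stable agents and unit weights, the optimal gain has order $\log D$ on undirected tori of fixed dimension, $\sqrt D$ on the directed two-dimensional torus, $\log N$ on all bounded-degree expanders, and $\sqrt N$ on the worst undirected graphs of bounded degree. The last order becomes $\sqrt F$ when at most $F<N/2$ agents are compromised. For marginally stable agents, we also obtain a graph-independent, degree-weighted $H_\infty$ bound on neighbor disagreement over undirected graphs, and show that none exists over directed graphs.

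## I. Introduction

The agents of a distributed multi-agent system (DMAS) reach a common trajectory through feedback from their neighbors. In many designs, all of this feedback passes through one signal per agent: the local neighborhood tracking error, a weighted sum of relative states [1], [2]. Mustafa and Modares [3] showed that this signal can be deceptive. An attack containing a mode of the agent dynamics, called an internal model principle (IMP)-based attack, can prevent consensus while the tracking errors of all intact agents tend to zero. An $H_\infty$ design that attenuates the tracking error therefore need not attenuate disagreement. A continuous-time analysis is given in [4].

Two kinds of mitigation have been studied. The first identifies or discards suspicious neighbors [5]–[7]. It uses their individual values, and it needs a bound on the number of compromised agents and sufficient connectivity. The second keeps every agent and compensates for the attack. The adaptive compensator in [3] is of this kind, and it is again driven by tracking errors. So are the adaptive protocols in [2], which bound those errors under disturbances. These works leave open whether the disagreement is a defect of particular controllers or a limitation of the signal itself.

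The known performance limits do not settle this question. The bounds in [8], [9] concern linear feedback on lattices under stochastic disturbances. Farnam and Sarlette [10] allow nonlinear communicating controllers, but require them to be identical along a chain of double integrators. The closest matching upper and lower bounds are in gradient clock synchronization, where the optimal offset between neighbors has order $\log D$ [11]–[13]. There, each node estimates its offset to every neighbor separately, so nothing is lost by summation. Harmonic functions are known to describe the steady state of the standard protocol in the presence of stubborn nodes [14], but this concerns one fixed protocol.

In this paper, we first show that harmonic functions give attacks against every protocol driven by tracking errors, including nonlinear, adaptive and heterogeneous ones. An attack that is harmonic within distance $r$ of a link stays hidden from that link for $r$ steps. This leads to a random variable $R_e$, the stealth radius of link $e$. We then design a compensator that matches the resulting lower bound. For stabilizable agents with spectral radius one, any weighted graph with a spanning tree, and secure two-way messages that travel one hop per step, the optimal gain from attack magnitude to neighbor disagreement is

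$$\gamma^*\asymp\max_e\mathbb E R_e^{\,m}+\sum_{r=1}^{D}r^{m-2}.$$

Here $m$ is the size of the largest Jordan block of the agent dynamics on the unit circle. The constants do not depend on the graph or its weights. The main step is to make the attack estimates of adjacent agents compatible, although the agents hold different data. This is done by averaging the value of a linear program over nested neighborhoods.

For marginally stable agents on undirected graphs, the same architecture gives a graph-independent $H_\infty$ bound for the global performance function of [3]. With unit weights and bounded degrees, it also gives the sharp worst-case dependence on the number of compromised agents. Finally, we evaluate the formula on several classes of networks.

Some tools are borrowed. Comparing two indistinguishable inputs and optimizing over all inputs consistent with the data are standard in set-membership estimation [15]. The lower bound on the diameter term adapts the shifting arguments of [11], [12] and the ramp disturbances of [10]. Feedback from reconstructed disturbances is used in [16], and the expander bound adapts the entropy method of [17], [18].

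## II. Notations and Preliminaries

This section introduces the graph quantities and the agent model.

### A. Graph Theory

The graph $\mathcal G$ has nodes $1,\dots,N$, with $N\ge2$, and adjacency matrix $\mathcal A=[a_{ij}]$, with $a_{ij}\ge0$ and $a_{ii}=0$. Node $j$ is an in-neighbor of $i$ if $a_{ij}>0$. Let $h_i=\sum_ja_{ij}$, $H=\mathrm{diag}(h_i)$, and $\hat L=(I+H)^{-1}(H-\mathcal A)$. The graph is undirected if $\mathcal A$ is symmetric.

A *link* is a pair $e=\{i,j\}$ with $a_{ij}+a_{ji}>0$. The hop distance along links is $d$, the diameter is $D$, and

$$\mathcal B_i(r)=\{v:d(i,v)\le r\},\qquad U_r(e)=\{v:\min(d(i,v),d(j,v))<r\}.$$

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean versions. Operations on node-indexed families of vectors act coordinatewise.

**Assumption 1.** $\mathcal G$ contains a directed spanning tree.

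Then $\ker\hat L$ consists of the constant vectors, and there is a unique probability vector $p$ with $p^T\hat L=0$.

**Definition 1.** A vector $\psi$ is *harmonic* on a set $U$ if $(\hat L\psi)_v=0$ for all $v\in U$. For a link $e=\{i,j\}$ and an integer $r\ge0$, let

$$g_r(e)=\max\{\psi_i-\psi_j:\ \psi\in[0,1]^N\text{ is harmonic on }U_r(e)\}.\tag{1}$$

This sequence is nonincreasing, with $g_0(e)=1$ and $g_r(e)=0$ for $r>D$. The *stealth radius* $R_e$ is the random variable in $\{1,\dots,D+1\}$ with $\mathbb P(R_e>r)=g_r(e)$.

Replacing $\psi$ by $1-\psi$ shows that (1) is symmetric in $i,j$. By rescaling, every $\psi$ harmonic on $U_r(e)$ satisfies

$$|\psi_i-\psi_j|\le2\|\psi\|\,g_r(e).\tag{2}$$

Since $\mathbb ER_e^m=\sum_{r\ge0}((r+1)^m-r^m)g_r(e)$, one also has

$$\sum_{r\ge0}(r+1)^{m-1}g_r(e)\le\mathbb ER_e^m\le m\sum_{r\ge0}(r+1)^{m-1}g_r(e).\tag{3}$$

**Remark 1.** Each $g_r(e)$ is the value of a linear program. It can also be read from the random walk with transition matrix $P=I-\hat L$. If this walk leaves $U_r(e)$ almost surely, then $g_r(e)$ is the total variation distance between its exit distributions from $i$ and from $j$. Thus $R_e$ measures how far the walk travels before it forgets at which end of $e$ it started.

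### B. Standard Distributed Consensus

The agents have the dynamics

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(k)\in\mathbb R^n,\quad u_i(k)\in\mathbb R^q.\tag{4}$$

**Assumption 2.** $(A,B)$ is stabilizable and $A$ has spectral radius one.

Assumptions 1 and 2 hold throughout. Let $m$ be the size of the largest Jordan block of $A$ with an eigenvalue on the unit circle. Marginally stable agents have $m=1$, and double integrators have $m=2$. Define

$$\Lambda=\sum_{r=1}^Dr^{m-2}.\tag{5}$$

The letters $c,C$ denote positive constants that depend only on $(A,B)$, unless stated otherwise. The symbol $\asymp$ denotes two-sided bounds with such constants. Thus $\Lambda\asymp\log(D+1)$ for $m=1$, and $\Lambda\asymp D^{m-1}$ for $m\ge2$.

The standard protocol is a static feedback of $-(\hat Lx)_i$. With a suitable gain, it drives all agents to the trajectory $A^k\bar x$, where $\bar x=\sum_jp_jx_j(0)$ [1]. We call this the *desired trajectory*.

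**Lemma 1.** One has $\|A^r\|\le C(r+1)^{m-1}$. Moreover, for every nonincreasing, finitely supported sequence $\alpha_r\ge0$, there are indices $l,l'$ such that $\beta_r=(A^rB)_{ll'}$ satisfies

$$\sum_{r\ge0}|\beta_r|\alpha_r\ge c\sum_{r\ge0}(r+1)^{m-1}\alpha_r.\tag{6}$$

*Proof.* The first claim follows from the Jordan form. Choose an eigenvalue $\mu$ with $|\mu|=1$ and a row vector $\xi$ such that $\xi(A-\mu I)^m=0$ and $\xi(A-\mu I)^{m-1}\ne0$. The last vector is a left eigenvector for $\mu$, so stabilizability gives $\xi(A-\mu I)^{m-1}B\ne0$.

By the binomial theorem, $\mu^{-r}\xi A^rB$ is a polynomial in $r$ of degree exactly $m-1$. Hence $\|A^rB\|\ge cr^{m-1}$ for large $r$. Since $B\neq0$,

$$\sum_{r\le T}\|A^rB\|\ge c\sum_{r\le T}(r+1)^{m-1}\quad\text{for all }T\ge0.$$

The sequence $\alpha$ is a nonnegative combination of indicators of sets $\{0,\dots,T\}$. This gives (6) with $\|A^rB\|$ in place of $|\beta_r|$. Finally, $\|A^rB\|$ is at most the sum of the absolute values of its $nq$ entries. $\square$

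## III. Attack Analysis for Protocols Driven by Tracking Errors

This section defines the attacks and the protocols, and proves a lower bound for all of the protocols.

As in [3], the attacker injects $u_i^a$ into the actuator and $x_i^a$ into the sensor of agent $i$:

$$x_i(k+1)=Ax_i(k)+B(u_i(k)+u_i^a(k)),\qquad x_i^c(k)=x_i(k)+x_i^a(k).\tag{7}$$

An agent is *compromised* if either signal is not identically zero. Any number of agents may be compromised, except in Section IV-C. The *attack magnitude* is $\bar a=\sup_{i,k}\max(\|u_i^a(k)\|,\|x_i^a(k)\|)$. Agent $i$ senses its local neighborhood tracking error

$$\varepsilon_i(k)=(1+h_i)^{-1}\sum_ja_{ij}(x_j^c(k)-x_i^c(k))=-(\hat Lx^c(k))_i.\tag{8}$$

**Definition 2.** A protocol is *admissible* if each $u_i(k)$ is a function of the values $\varepsilon_v(t)$ with $d(i,v)\le k-t$. The function is arbitrary, and may depend on $i$, $k$, $(A,B)$ and the whole graph.

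Definition 2 allows unlimited memory and secure messages of unlimited size that cross a link, in either direction, in one step. It includes the standard protocol. It also includes the adaptive controller of [3] for any fixed initial state of its predictor.

**Definition 3.** For $x(0)=0$, the *attack gain* of a protocol on the link $e=\{i,j\}$ and the *optimal gain* of the network are

$$\gamma_e=\sup_{\bar a\le1}\ \limsup_{k\to\infty}\|x_i(k)-x_j(k)\|,\qquad\gamma^*=\inf_{\text{admissible}}\ \max_e\gamma_e.\tag{9}$$

### A. Effects of Locally Harmonic Attacks

**Lemma 2.** Consider an admissible protocol, an agent $i$ and a time $k$. Let two runs have the same initial state and sensor attack, and let their actuator attacks differ by $\delta(t)$. Suppose that $\delta(k-1-r)$ is harmonic on $\{v:d(i,v)<r\}$ for each $0\le r<k$. Then the two values of $x_i(k)$ differ by $\sum_{r<k}A^rB\delta_i(k-1-r)$.

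*Proof.* We show by induction on $t$ that $\varepsilon_v(t)$ and $u_v(t)$ agree in the two runs whenever $d(i,v)+t\le k-1$. Let $\tilde u$ be the difference of the inputs. The difference of the values of $\varepsilon_v(t)$ is

$$-\sum_{t'<t}A^{t-1-t'}B\big[(\hat L\tilde u(t'))_v+(\hat L\delta(t'))_v\big].$$

The first term in the bracket involves only agents $v'$ with $d(v,v')\le1$. These satisfy $d(i,v')+t'\le k-1$, so the term vanishes by induction. The second term vanishes because $d(i,v)<k-1-t'$.

Next, $u_v(t)$ depends only on values $\varepsilon_{v'}(t')$ with $d(v,v')\le t-t'$. These satisfy $d(i,v')+t'\le k-1$, so they agree. This completes the induction. In particular, $\tilde u_i(t)=0$ for $t<k$, and (7) gives the claim. $\square$

**Remark 2.** An attack common to all agents is harmonic everywhere. By Lemmas 1 and 2, no admissible protocol can keep the states within a bounded distance of the desired trajectory under all bounded attacks. For example, take single integrators with zero initial conditions and $u_i^a\equiv1$. Under the controller of [3], one gets $x_i(k)=k$ while the predictor stays at zero. Thus [3, Theorem 5] cannot hold without further restrictions on the attack. This is why (9) measures neighbor disagreement. Section IV-C bounds the distance to the desired trajectory when fewer than half of the agents are compromised.

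### B. An Attack on Every Admissible Protocol

The IMP-based attack of [3] matches the agent dynamics in time. The following attack also matches the graph in space.

**Theorem 1.** Consider the DMAS (7) with any admissible protocol. Then,

1. $\gamma_e\ge c\,\mathbb ER_e^m$ for every link $e$.
2. $\max_e\gamma_e\ge c\Lambda$.

Both bounds hold with attacks on actuators alone.

*Proof.* It suffices to extend an arbitrary finite attack history, using signals of magnitude at most one, so that the stated disagreement occurs at a later time $k$. Repeating the extension gives the limit superior. In part 2, some link is selected infinitely often.

For part 1, let $e=\{i,j\}$. For $0\le r\le D$, take $\psi^r\in[-1,1]^N$ harmonic on $U_r(e)$, such that $\alpha_r=\psi^r_i-\psi^r_j$ is nonnegative and nonincreasing. Put $\alpha_r=0$ for $r>D$. Choose $l,l'$ by Lemma 1, and let $\mathbf b$ be the $l'$-th unit vector. Extend the history by $D+1$ steps in the two ways

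$$u_v^a(k-1-r)=\pm\,\mathrm{sgn}(\beta_r)\,\psi_v^r\,\mathbf b,\qquad0\le r\le D.\tag{10}$$

Lemma 2 applies to both $i$ and $j$. Hence the $l$-th coordinates of $x_i(k)-x_j(k)$ in the two runs differ by $2\sum_r|\beta_r|\alpha_r$. In one of the runs,

$$\|x_i(k)-x_j(k)\|\ge\sum_r|\beta_r|\alpha_r\ge c\sum_r(r+1)^{m-1}\alpha_r.\tag{11}$$

By (1), one can take $\alpha_r=2g_r(e)$. Then (3) proves part 1.

For part 2, the case $D<4$ follows from part 1, since $R_e\ge1$. Otherwise let $T=\lfloor D/4\rfloor$. Apply Lemma 1 with $\alpha_r=1/(r+1)$ for $r<T$ and $\alpha_r=0$ afterwards. Then

$$\sigma:=\sum_{r<T}\frac{|\beta_r|}{r+1}\ge c\Lambda,\qquad\sigma':=\sum_{r<T}|\beta_r|\le\frac{D\sigma}4.$$

Take a path $i_0,\dots,i_D$ with $d(i_0,i_s)=s$. For $s=0,\dots,D$, let run $s$ extend the history by

$$u_v^a(k-1-r)=\mathrm{sgn}(\beta_r)\,\mathrm{sat}\Big(\frac{d(i_0,v)-s}{r+1}\Big)\mathbf b,\qquad0\le r<T,$$

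where $\mathrm{sat}$ truncates to $[-1,1]$. Let run $*$ extend it by $T$ zeros. Write $X^s(v)$ for the $l$-th coordinate of $x_v(k)$ in run $s$. Let $G$ be the largest absolute difference of this coordinate across a link in any of these runs.

On $\mathcal B_{i_s}(r)$, the attacks at time $k-1-r$ in runs $s-1$ and $s$ differ by the constant $\mathrm{sgn}(\beta_r)\mathbf b/(r+1)$. Lemma 2 gives $X^{s-1}(i_s)-X^s(i_s)=\sigma$. Hence $X^s(i_s)\le X^{s-1}(i_{s-1})+G-\sigma$, and summation yields

$$D(\sigma-G)\le X^0(i_0)-X^D(i_D).\tag{12}$$

For $r<T$, the saturation equals $1$ on $\mathcal B_{i_D}(r)$ in run $0$, and equals $-1$ on $\mathcal B_{i_0}(r)$ in run $D$. Lemma 2 gives $X^0(i_D)=X^*(i_D)+\sigma'$ and $X^D(i_0)=X^*(i_0)-\sigma'$. Therefore,

$$X^0(i_0)-X^D(i_D)\le X^0(i_D)-X^D(i_0)+2DG\le3DG+2\sigma'.$$

Together with (12), this gives $G\ge\sigma/8$. $\square$

**Example 1.** Let a root feed two directed paths $v_1\to\dots\to v_{2T}$ and $v'_1\to\dots\to v'_{2T}$. For each $s$, add a node $v''_s$ with in-neighbors $v_s$ and $v'_s$. All weights are one, $N=6T+1$, and each node has at most three links.

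Let $\psi$ equal $1$ on the first path, $-1$ on the second, and $0$ elsewhere. It is harmonic except at $v_1$ and $v'_1$. In particular, $v''_s$ senses nothing while its two in-neighbors move apart. For $e=\{v_{2T},v''_{2T}\}$, one gets $g_r(e)\ge1/2$ for $r<2T$. Theorem 1 gives $\gamma^*\ge cN^m$.

## IV. Resilient Distributed Control Protocol: A Set-Membership Approach

This section constructs a protocol that matches Theorem 1. Each agent removes the known effect of the control inputs from its measurements. It then revises its estimate of each past attack as data arrive from more distant agents.

### A. State Predictor and Attack Compensator

Define the overall attack signal by

$$w_i(0)=x_i^c(0),\qquad w_i(k+1)=Bu_i^a(k)+x_i^a(k+1)-Ax_i^a(k).$$

Then $\|w(k)\|\le C\bar a$ for $k\ge1$, and

$$x_i^c(k+1)=Ax_i^c(k)+Bu_i(k)+w_i(k+1).\tag{13}$$

With $\varepsilon(-1)=0$ and $u(-1)=0$, equations (8) and (13) give the *residual*

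$$(\hat Lw(k))_i=A\varepsilon_i(k-1)-\varepsilon_i(k)-B(\hat Lu(k-1))_i.\tag{14}$$

Agent $i$ computes (14) at time $k$, using the previous inputs of its in-neighbors. Agents forward residuals, identifiers, link lists and weights. At time $t+r$, agent $i$ therefore knows $(\hat Lw(t))_v$ and row $v$ of $\hat L$ for every $v\in\mathcal B_i(r)$.

**Definition 4.** A *local filter* is a family of maps $\phi_i^r:\mathbb R^N\to\mathbb R$ such that $\phi_i^r(w)-w_i$ depends on $w$ only through $(\hat Lw)_v$, $v\in\mathcal B_i(r)$.

Given a local filter, applied coordinatewise, define the target

$$z_i(k)=\sum_{r=0}^kA^r\phi_i^r(w(k-r)).\tag{15}$$

Fix $K$, depending only on $(A,B)$, such that $A-BK$ is Schur. The predictor $\hat x_i$, the compensator $\eta_i$ and the input are

$$\begin{aligned}\hat x_i(k+1)&=A\hat x_i(k)+Bu_i(k),\qquad\hat x_i(0)=0,\\ \eta_i(k)&=\sum_{r=0}^kA^r\big[\phi_i^r(w(k-r))-w_i(k-r)\big]-\hat x_i(k),\\ u_i(k)&=K\eta_i(k).\end{aligned}\tag{16}$$

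**Lemma 3.** The protocol (16) is admissible, and

$$x_i^c(k+1)=(A-BK)x_i^c(k)+BKz_i(k)+w_i(k+1).\tag{17}$$

This remains true if a different local filter is used for each $w(t)$.

*Proof.* By induction on $k$, (14) and Definition 4 show that every term of $\eta_i(k)$ is a function of the data allowed in Definition 2. By (13), $x_i^c(k)=\hat x_i(k)+\sum_{r\le k}A^rw_i(k-r)$. Hence $\eta_i=z_i-x_i^c$, and substitution in (13) gives (17). $\square$

Thus $x_i^c-x_j^c$ is the response of one fixed Schur system to $z_i-z_j$ and $w_i-w_j$. Equation (17) also holds after $A^k\bar x$ is subtracted from $x_i^c(k)$ and $z_i(k)$.

### B. Attacks on Any Number of Agents

For $w\in\mathbb R^N$, define

$$f_i(s,v)=\min\big\{w'_v+2\|w'\|:\ w'\in\mathbb R^N,\ \hat Lw'=\hat Lw\text{ on }\mathcal B_i(s)\big\}.\tag{18}$$

This is a linear program over all attacks that explain the residuals within distance $s$. Its objective is at least $\|w'\|$, and $w$ is feasible. So the minimum is attained, and every minimizer satisfies

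$$\|w'\|\le f_i(s,v)\le3\|w\|.\tag{19}$$

The proposed filter is

$$\phi_i^r(w)=w_i-\frac1{\lfloor r/2\rfloor+1}\sum_{s=\lceil r/2\rceil}^rf_i(s,i)\qquad\text{for }r<D,\tag{20}$$

$$\phi_i^r(w)=p^Tw\qquad\text{for }r\ge D.\tag{21}$$

The map (20) is local by construction. The map (21) is local because $\hat Lw$ determines $w$ up to a constant, and hence determines $p^Tw-w_i$.

The filter needs no prior knowledge of the graph. In computing $f_i(s,i)$, the entries of $w'$ that occur in no constraint and are different from $w'_i$ can be set to zero. If the link lists from $\mathcal B_i(r)$ mention a node outside that ball, then $r<D$. Otherwise agent $i$ has the whole graph and can compute $D$ and $p$.

**Lemma 4.** For every link $e=\{i,j\}$, the maps (20) satisfy

$$|\phi_i^r(w)-\phi_j^r(w)|\le\Big(8g_{\lceil r/2\rceil}(e)+\frac6{r+1}\Big)\|w\|.$$

*Proof.* The difference $\phi_i^r(w)-\phi_j^r(w)$ is the average, over $s=\lceil r/2\rceil,\dots,r$, of

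$$\big[w_i-w_j+f_i(s,j)-f_i(s,i)\big]+\big[f_j(s,j)-f_i(s,j)\big].\tag{22}$$

For the first bracket, let $w'$ attain $f_i(s,i)$. It is feasible for $f_i(s,j)$, so $f_i(s,j)-f_i(s,i)\le w'_j-w'_i$. The bracket is therefore at most $\psi_i-\psi_j$, where $\psi=w-w'$. This vector is harmonic on $\mathcal B_i(s)\supseteq U_s(e)$, and $\|\psi\|\le4\|w\|$ by (19). By (2), the bracket is at most $8g_s(e)\|w\|\le8g_{\lceil r/2\rceil}(e)\|w\|$.

For the second bracket, the inclusion $\mathcal B_j(s)\subseteq\mathcal B_i(s+1)$ gives $f_j(s,j)\le f_i(s+1,j)$. The resulting sum telescopes:

$$\sum_s\big[f_j(s,j)-f_i(s,j)\big]\le f_i(r+1,j)-f_i(\lceil r/2\rceil,j)\le3\|w\|.$$

There are at least $(r+1)/2$ terms, so their average is at most $6\|w\|/(r+1)$. Interchanging $i$ and $j$ finishes the proof. $\square$

The following theorem is the main result.

**Theorem 2.** Consider the DMAS (7) under Assumptions 1 and 2, with a bounded attack on any set of sensors and actuators. Let the protocol be (16) with the filter (20)–(21). Then,

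1. For every initial state and every link $e=\{i,j\}$,
$$\limsup_{k\to\infty}\|x_i(k)-x_j(k)\|\le C(\mathbb ER_e^m+\Lambda)\,\bar a.$$
If $x(0)=0$, the bound holds at every time.
2. In the absence of attack, $x_i(k)-A^k\bar x$ tends to zero exponentially for every $i$.
3. The optimal gain over all admissible protocols satisfies
$$c\Big(\max_e\mathbb ER_e^m+\Lambda\Big)\le\gamma^*\le C\Big(\max_e\mathbb ER_e^m+\Lambda\Big).\tag{23}$$

*Proof.* By (21), the terms with $r\ge D$ cancel in $z_i(k)-z_j(k)$. For $k\ge D$, the remaining terms involve only $w(t)$ with $t\ge1$. Lemmas 1 and 4 give

$$\|z_i(k)-z_j(k)\|\le C\bar a\sum_{r<D}(r+1)^{m-1}\Big(g_{\lceil r/2\rceil}(e)+\frac1{r+1}\Big).$$

If $x(0)=0$, then $\|w(0)\|\le\bar a$, and this inequality holds for all $k$. Each value $s=\lceil r/2\rceil$ occurs at most twice, and $r+1\le2(s+1)$. By (3) and (5), the right-hand side is at most $C(\mathbb ER_e^m+\Lambda)\bar a$.

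Subtract (17) for $i$ and $j$. Since $A-BK$ is Schur and $\|x_i-x_i^c\|\le\bar a$, part 1 follows.

In the absence of attack, $w(t)=0$ for $t\ge1$. Since $\phi_i^r(0)=0$, one has $z_i(k)=A^k\bar x$ for $k\ge D$. Then (17) gives $x_i(k)-A^k\bar x=(A-BK)^{k-D}(x_i(D)-A^D\bar x)$, which proves part 2.

Part 3 follows from part 1 and Theorem 1. $\square$

**Remark 3.** By part 1 of Theorem 1, even a protocol designed to protect only the link $e$ has $\gamma_e\ge c\,\mathbb ER_e^m$. The proposed protocol meets all of these separate bounds at once, up to a constant factor and the additive term $\Lambda$.

**Remark 4.** Suppose that agents could instead measure $x_j^c-x_i^c$ separately on each link. They could then recover $w_j-w_i$, and the constraint in (18) could require $w-w'$ to be constant on $\mathcal B_i(s+1)$. The first bracket of (22) would be nonpositive, and the gain would be at most $C\Lambda$. For $m=1$, this is the logarithmic order familiar from [12]. The stealth radius in (23) is therefore the cost of summing the relative measurements.

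### C. Attacks on at Most $F$ Agents

The next lemma is a flow estimate in the style of Nash-Williams; see [19, Ch. 2].

**Lemma 5.** Let $\mathcal G$ be undirected with unit weights. Let $\psi$ be harmonic on $U_r(e)$, where $e=\{i,j\}$ and $r\ge1$. If $\psi$ is nonconstant on at most $M$ links, then $|\psi_i-\psi_j|\le(\max\psi-\min\psi)M/r^2$.

*Proof.* Assume $\delta=\psi_j-\psi_i>0$. Orient each link on which $\psi$ is nonconstant toward the larger value, and give it a flow equal to the increase of $\psi$. This flow is acyclic and is conserved at every node of $U_r(e)$. It therefore decomposes into weighted paths that start and end outside $U_r(e)$.

Keep the paths through $e$, whose total weight is $\delta$, and let $\theta$ be the flow they carry. On each link, $\theta$ is at most the increase of $\psi$. Summing these increases along the paths gives $\sum\theta^2\le\delta(\max\psi-\min\psi)$. Each kept path has at least $r$ links, so $\sum\theta\ge\delta r$. By the Cauchy–Schwarz inequality, $\sum\theta^2\ge\delta^2r^2/M$. The two bounds give the claim. $\square$

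We will also use, for $M>0$,

$$\sum_{s\ge1}\min(1,M/s^2)\le\int_0^\infty\min(1,M/t^2)\,dt=2\sqrt M.\tag{24}$$

**Theorem 3.** Let $m=1$ and $1\le F<N/2$. Consider bounded attacks confined to an unknown fixed set of at most $F$ agents. Then,

1. If $\mathcal G$ is undirected with unit weights and degrees at most $\Delta$, there is an admissible protocol, using $F$, such that for every link $\{i,j\}$,
$$\limsup_k\|x_i(k)-x_j(k)\|\le C\sqrt{\Delta F}\,\bar a,\qquad\limsup_k\|x_i(k)-A^k\bar x\|\le CF\bar a.$$
2. There is an undirected unit-weight tree with $N$ nodes and degrees at most three on which every admissible protocol has gain at least $c\sqrt F$ on some link against these attacks.

*Proof.* For part 1, each coordinate of $w(t)$, $t\ge1$, is $F$-sparse, meaning that it has at most $F$ nonzero entries. We first show that the residuals on $\mathcal B_i(2F)$ determine $w_i$ among $F$-sparse vectors.

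Otherwise, there is a $2F$-sparse $\psi$, harmonic on that ball, with $\psi_i>0$. The connected component of $\{v:\psi_v>0\}$ containing $i$ lies in the ball. At a maximizer of $\psi$ in this component, harmonicity forces every neighbor to have the same value. By connectivity, $\psi$ is a positive constant. This contradicts $2F<N$.

Use (16) with the filter (20)–(21) for $w(0)$. For $w(t)$ with $t\ge1$, set $\phi_i^r=0$ if $r\ge2F$; we have just shown that this is local on $F$-sparse vectors. If $r<2F$, use the formula (20), with the minimum in (18) restricted to $F$-sparse $w'$. On data that no $F$-sparse vector explains, define the protocol arbitrarily.

The bound (19) and the treatment of both brackets in (22) remain valid. Now $\psi=w-w'$ is $2F$-sparse, so it is nonconstant on at most $2\Delta F$ links. By Lemma 5, the first bracket is at most $8\|w\|\min(1,2\Delta F/s^2)$, where the minimum is read as one for $s=0$. Hence, for $k\ge D$, (24) gives

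$$\|z_i(k)-z_j(k)\|\le C\big(\sqrt{\Delta F}+\log(2F)\big)\bar a\le C\sqrt{\Delta F}\,\bar a.$$

Also $|\phi_i^r(w)|\le4\|w\|$ by (19), and $w(0)=x(0)+x^a(0)$. So $\|z_i(k)-A^k\bar x\|\le CF\bar a$ for $k\ge D$. Equation (17) proves part 1.

For part 2, first let $F<6$. On a path, use (10) with $\psi^0$ the indicator of $i$ and $\psi^r=0$ for $r\ge1$. Then (11) gives a gain of at least $c$.

For $F\ge6$, let $b$ be the largest power of two with $6b^2\le F$. Make each end of a link $e=\{i,j\}$ the root of a complete binary tree with $b$ leaves. Continue each leaf by a path of $b$ links. This uses $2(2b-1+b^2)\le F$ nodes. Attach the remaining nodes as a path at one far end, and set $\psi=0$ on them.

Set $\psi_i=1/2$. Moving away from $e$ on the side of $i$, increase $\psi$ by $2^{-t}$ on tree links of level $t=1,\dots,\log_2b$, and by $1/b$ on path links. Use the negatives of these values on the side of $j$. Then $\psi$ is harmonic on $U_b(e)$, $\psi_i-\psi_j=1$, and $\|\psi\|\le5/2$.

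Use (10) with $\psi^r=2\psi/5$ for $r\le b$ and $\psi^r=0$ afterwards. At most $F$ agents are compromised, and (11) gives a gain of at least $cb\ge c\sqrt F$. $\square$

### D. An $H_\infty$ Design for the Global Performance Function

For a signal $y$, define

$$\Gamma[y]=\sum_{k\ge0}\sum_{i,j}a_{ij}\|y_i(k)-y_j(k)\|_2^2,\qquad J[y]=\sum_{k\ge0}\sum_i(1+h_i)\|y_i(k)\|_2^2.$$

For unit weights, $\Gamma[x]$ is the global performance function of [3], summed over time.

**Theorem 4.** Consider the DMAS (7) with $m=1$. Then,

1. There is a linear admissible protocol, with unbounded memory and no prior knowledge of the graph, such that on every connected undirected weighted graph,
$$\Gamma[x]\le C\Big(J[u^a]+J[x^a]+\sum_i(1+h_i)\|x_i(0)\|_2^2\Big).$$
2. On the directed graph of Example 1, with $x(0)=0$ and $x^a=0$, every admissible protocol admits an attack with $0<J[u^a]<\infty$ and $\Gamma[x]\ge cN^2J[u^a]$.

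*Proof.* For part 1, let $\mathsf T_r$ be the Chebyshev polynomial of the first kind, and define the Fejér polynomial

$$Q_r(\lambda)=\frac{1-\mathsf T_{r+1}(1-\lambda)}{(r+1)^2\lambda}.$$

It has degree $r$ and $Q_r(0)=1$. So $Q_r(\hat L)-I$ is a polynomial in $\hat L$ of degree less than $r$, multiplied by $\hat L$. Hence $\phi^r(w)=Q_r(\hat L)w$ is a local filter, and we use it in (16).

For $\lambda=1-\cos\vartheta\in(0,2]$,

$$0\le Q_r(\lambda)=\frac{\sin^2((r+1)\vartheta/2)}{(r+1)^2\sin^2(\vartheta/2)}\le\min\Big(1,\frac2{\lambda(r+1)^2}\Big).$$

By (24), $\sum_rQ_r(\lambda)\le\sqrt{8/\lambda}$.

The matrix $\hat L$ is self-adjoint for $\langle y,y'\rangle=y^T(I+H)y'$, with eigenvalues in $[0,2]$. Moreover, $\sum_{i,j}a_{ij}(y_i-y_j)^2=2\langle y,\hat Ly\rangle$, so $\Gamma[y]\le4J[y]$. In an orthonormal eigenbasis, (15) reads

$$z_\lambda(k)=\sum_{r\le k}Q_r(\lambda)A^rw_\lambda(k-r).$$

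The zero eigenvalue does not contribute to $\Gamma$. For the other eigenvalues, Young's convolution inequality gives

$$\Gamma[z]=2\sum_\lambda\lambda\sum_k\|z_\lambda(k)\|_2^2\le16\Big(\sup_r\|A^r\|_2^2\Big)J[w].$$

Applying (17) on each link gives $\Gamma[x^c]\le C(\Gamma[z]+\Gamma[w])\le CJ[w]$. The definition of $w$ and the identity $x=x^c-x^a$ prove part 1.

For part 2, take a left eigenvector $\xi A=\mu\xi$ with $|\mu|=1$, and a real unit vector $\mathbf b$ with $\xi B\mathbf b\ne0$. The zero-state response $\zeta$ of (4) to the input $\mu^t\mathbf b$ satisfies $\xi\zeta(k)=k\mu^{k-1}\xi B\mathbf b$. Hence the real or the imaginary part of this input, call it $\nu(t)$, has a response $\zeta'$ with $\sum_{k\le T}\|\zeta'(k)\|_2^2\ge cT^3$.

With $\psi$ from Example 1, apply $u_v^a(t)=\pm\psi_v\nu(t)$ for $t<T$, and no attack afterwards. Then $0<J[u^a]\le CT^2$. For $s>T$, the nodes $v_s,v''_s$ are at distance at least $T$ from $v_1$ and $v'_1$. By Lemma 2, the values of $x_{v_s}(k)-x_{v''_s}(k)$ in the two runs differ by $2\zeta'(k)$ for $k\le T$. There are $T$ such links, so one of the runs has $\Gamma[x]\ge cT^4$. Since $N=6T+1$, part 2 follows. $\square$

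## V. Results for Specific Networks

This section evaluates (23) analytically. All weights are one.

### A. Lattice Networks

**Corollary 1.** Let $\ell\ge3$. Then,

1. On the undirected torus $\mathbb Z_\ell^\nu$, one has $\gamma^*\asymp\Lambda$, with constants that also depend on $\nu$.
2. On the directed torus $\mathbb Z_\ell^2$, where $(s,t)$ has in-neighbors $(s+1,t)$ and $(s,t+1)$, one has $\gamma^*\asymp D^{m-1/2}$.

*Proof.* We use the following difference estimate [20, Theorem 6.3.8]. If a function on $\mathbb Z^\nu$ is bounded by one and harmonic on a Euclidean ball of radius $r$, then its values at the center and at a neighbor differ by at most $C_\nu/r$. Lifting $\psi$ in (1) to $\mathbb Z^\nu$ gives $g_r(e)\le C_\nu/(r+1)$. Thus $\mathbb ER_e^m\le C\Lambda$, which proves part 1.

For part 2, by symmetry take $e=\{(0,0),(1,0)\}$. Harmonicity means $\psi(s,t)=\frac12[\psi(s+1,t)+\psi(s,t+1)]$. Let $Y_r$ be binomial with parameters $r$ and $1/2$. If $\psi$ is harmonic on $U_r(e)$ with $r\ge1$, iteration gives

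$$\psi(0,0)=\mathbb E\psi(Y_r,r-Y_r),\qquad\psi(1,0)=\mathbb E\psi(1+Y_{r-1},r-1-Y_{r-1}).$$

So $g_r(e)$ is at most the total variation distance $\theta_r$ between $Y_r$ and $1+Y_{r-1}$. The law of $Y_r$ is the average of the laws of $Y_{r-1}$ and $1+Y_{r-1}$. By unimodality, $\theta_r=\frac12\max_l\mathbb P(Y_{r-1}=l)\asymp r^{-1/2}$.

Conversely, choose values in $\{0,1\}$ on the line $s+t=r+1$ of $\mathbb Z^2$ that attain $\theta_{r+1}$. Extend them to $s+t\le r$ by the averaging rule. For $r<\ell/2$, the set $U_r(e)$ together with its in-neighbors embeds in the torus, so $g_r(e)\ge\theta_{r+1}$. Since $D\asymp\ell$, (3) gives $\mathbb ER_e^m\asymp D^{m-1/2}$, which dominates $\Lambda$. $\square$

### B. Expander Networks

Expanders are well connected and have logarithmic diameter. Nevertheless, they always contain a link whose stealth radius has the order of the diameter.

**Corollary 2.** Let $\mathcal G$ be undirected with degrees at most $\Delta$, and let the second smallest eigenvalue of $\hat L$ be at least $\lambda_0>0$. Then $\gamma^*\asymp(\log N)^m$, with constants that also depend on $\Delta$ and $\lambda_0$.

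*Proof.* The walk $P=I-\hat L$ is reversible, with stationary law $p_v\propto1+h_v$. Its nonzero entries, including all diagonal entries, are at least $1/(1+\Delta)$. Hence its eigenvalues other than one have modulus at most $e^{-\omega}$, for some $\omega\in(0,\log2]$ depending on $\Delta,\lambda_0$. The spectral decomposition gives

$$|P^t(v,v')-p_{v'}|\le(1+\Delta)e^{-\omega t}.\tag{25}$$

In particular, $D\le C\log N$. Since $R_e\le D+1$, the upper bound follows from (23). For the lower bound, we may assume that $N$ is large.

Let $X_t$ be the stationary walk. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, and put $S_t=\mathsf H(X_t|X_0)$. Define

$$\kappa=\log(1+\Delta),\quad T_0=\Big\lfloor\frac{\log N}\omega\Big\rfloor,\quad T=\Big\lfloor\frac{\omega T_0}{4\kappa}\Big\rfloor,\quad s=\Big\lfloor\frac{\omega T}{4\kappa}\Big\rfloor.$$

The three integers have order $\log N$. For $t\le T_0$, (25) gives $P^t(v,v')\le2(1+\Delta)e^{-\omega t}$. Hence $S_{T_0}\ge\omega T_0-C$. Also $S_T\le\kappa T\le\omega T_0/4$.

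The increments $S_t-S_{t-1}=\mathsf I(X_1;X_t|X_0)$ are nonincreasing by the data processing inequality. For large $N$, those with $t\le T$ are therefore at least $\omega/2$. It follows that

$$\mathsf I(X_s;X_T|X_0)=S_T-S_{T-s}\ge\omega s/2.$$

Let $\tau$ be the exit time from $\mathcal B_{X_0}(2s)$, and let $\tau'=\min(\tau,T)$, so that $\tau'\ge s$. The ball has at most $e^{2s\kappa}\le e^{\omega T/2}<N$ nodes. So $\tau$ is almost surely finite, and $\mathbb P(\tau>T)\le2(1+\Delta)e^{-\omega T/2}$.

Given $X_0$, the strong Markov property shows that $X_s\to(\tau',X_{\tau'})\to X_T$ is a Markov chain. Thus

$$\omega s/2\le\mathsf I(X_s;X_\tau|X_0)+\mathsf H(\tau')+\mathsf H(X_{\tau'}|X_\tau).$$

Here $\mathsf H(\tau')\le\log T$. By Fano's inequality, the last term is at most $\log2+\mathbb P(\tau>T)\log N\le C$. For large $N$, some node $o$ therefore satisfies $\mathsf I(X_s;X_\tau|X_0=o)\ge\omega s/4$.

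Let $\pi_v$ be the exit distribution from $\mathcal B_o(2s)$ for the walk started at $v$. Inside the ball, $\pi_v=\sum_{v'}P(v,v')\pi_{v'}$. With $\mathrm{KL}$ denoting relative entropy,

$$\mathsf I(X_s;X_\tau|X_0=o)=\mathsf H(\pi_o)-\mathbb E_o\mathsf H(\pi_{X_s})=\sum_{t<s}\mathbb E_o\,\mathrm{KL}(\pi_{X_{t+1}}\|\pi_{X_t}).$$

So there is a link $e=\{v,v'\}\subseteq\mathcal B_o(s)$ with $\mathrm{KL}(\pi_{v'}\|\pi_v)\ge\omega/4$. Since $\pi_{v'}\le(1+\Delta)\pi_v$, summing over the support of $\pi_v$ gives

$$\mathrm{KL}(\pi_{v'}\|\pi_v)\le\sum_y\frac{(\pi_{v'}(y)-\pi_v(y))^2}{\pi_v(y)}\le\Delta\sum_y|\pi_{v'}(y)-\pi_v(y)|.$$

Hence some set $Z$ satisfies $\pi_{v'}(Z)-\pi_v(Z)\ge\omega/(8\Delta)$. The vector $\psi_y=\pi_y(Z)$ lies in $[0,1]^N$ and is harmonic on $\mathcal B_o(2s)\supseteq U_s(e)$. Therefore $g_s(e)\ge\omega/(8\Delta)$, and $\mathbb ER_e^m\ge s^mg_s(e)\ge c(\log N)^m$. $\square$

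**Remark 5.** For marginally stable agents on these expanders, separate link measurements would give a gain of $O(\log\log N)$, by Remark 4. With tracking errors alone, the optimal gain has order $\log N$.

### C. Worst-Case Networks

**Corollary 3.** Let $N\ge7$. Then,

1. The supremum of $\gamma^*$ over directed graphs with $N$ nodes and a spanning tree has order $N^m$.
2. If $m=1$, every connected undirected graph with $M$ links has $\gamma^*\le C\sqrt M$. Some tree with $N$ nodes and degrees at most three has $\gamma^*\ge c\sqrt N$.

*Proof.* The upper bound in part 1 follows from (23) and $R_e\le N$. The lower bound follows from Example 1, after adding at most five followers of the root on which $\psi=0$.

In part 2, Lemma 5 and (24) give $\mathbb ER_e\le1+2\sqrt M$. Also $\Lambda\le1+\log M$, so (23) gives the upper bound. The lower bound is part 2 of Theorem 3 with $F=\lfloor(N-1)/2\rfloor$. $\square$

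## VI. Conclusion

For identical stabilizable agents with spectral radius one, on any graph with a spanning tree, this paper determines up to constants the least neighbor disagreement that deterministic protocols driven by tracking errors can guarantee under bounded attacks. The loss caused by summing relative measurements is given by the stealth radius, and no nonlinear or adaptive design removes it. A compensator based on averaged linear programs attains the optimal order without prior knowledge of the graph or the attack magnitude.

The upper bounds use secure two-way messages whose size grows with the network. The lower bounds also apply when messages are short, one-way or absent. The optimal gain under those restrictions, and for exponentially unstable agents, is not determined here.

## References

[1] K. Hengster-Movric, K. You, F. L. Lewis, and L. Xie, "Synchronization of discrete-time multi-agent systems on graphs using Riccati design," *Automatica*, vol. 49, 2013.

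[2] A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, "Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523, 2026.

[3] A. Mustafa and H. Modares, "Attack analysis and resilient control design for discrete-time distributed multi-agent systems," arXiv:1801.00870, 2018.

[4] A. Mustafa, R. Moghadam, and H. Modares, "Resilient synchronization of distributed multi-agent systems under attacks," arXiv:1807.02856, 2018.

[5] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[6] F. Pasqualetti, A. Bicchi, and F. Bullo, "Consensus computation in unreliable networks: A system theoretic approach," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

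[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[9] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.

[10] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[11] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, vol. 18, 2006.

[12] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

[13] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[14] A. Leshem, M. Hamdi, and V. Krishnamurthy, "Boundary value problems in consensus networks," arXiv:1407.7170, 2014.

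[15] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

[16] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[17] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[18] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.

[19] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[20] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
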